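# Existence of Approximate Bayes-Nash Equilibria Is Undecidable in Combinatorial Auctions with Correlated Polyhedral Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for ε-Bayes-Nash equilibria (ε-BNEs) in combinatorial auctions search for a candidate and then verify it. We show that under correlated private values a candidate can still be verified, but no algorithm can tell whether a good one exists. Our priors are *polyhedral*: finite mixtures of uniform distributions on rational polytopes, possibly without a joint density.

For the first-price auction with two bidders and two goods, there is a constant $\varepsilon_0>0$ such that no algorithm distinguishes the following two cases. In the first, a pure piecewise constant ε-BNE exists for every $\varepsilon>0$. In the second, every measurable mixed profile leaves some bidder an ex-ante utility loss above $\varepsilon_0$. The same holds for VCG-nearest with four goods, two local bidders and a truthful global bidder. In the single-minded versions of these two auctions, mixed ex-ante ε-BNEs always exist and can be computed.

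## 1. Introduction

Many combinatorial auctions (CAs) use first-price or core-selecting payments. These rules are not strategyproof, and their equilibria are rarely known in closed form. Bosshard, Bünz, Lubin and Seuken (2020) therefore proposed to look for an ε-BNE with the smallest attainable ε. Their algorithm has a heuristic *search phase* and a *verification phase*, which bounds the utility loss of a piecewise constant profile over the whole value space.

Their bound requires independent valuations. Yet in half of their Local-Local-Global (LLG) test cases, two bidders have identical values with positive probability. They leave verification under correlation open and expect it to require assumptions on the mechanism. We show that the real obstacle lies in the search: with multi-minded bidders, the smallest attainable ε cannot even be approximated.

### 1.1 Equilibria with Correlated Types

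A Bayesian game with finitely many actions has an equilibrium if its prior is absolutely continuous with respect to the product of the marginals (Milgrom & Weber, 1985). Otherwise, measurable equilibria may fail to exist (Simon, 2003), as may interim approximate equilibria (Hellman, 2014).

The closest earlier results are those of Simon and Tomkowicz (2018, 2022), who construct games with three and with two players that lack even ex-ante approximate equilibria. Their games have purpose-built payoffs and infinite-dimensional type spaces, and the results do not concern decidability. In the positive direction, Hellman and Levy (2023) obtain ex-ante approximate equilibria when beliefs are purely atomic and generate a hyperfinite equivalence relation.

### 1.2 Prior Algorithmic Work

Pieroth and Sandholm (2024) verify ex-ante equilibria under correlation. Their error depends on the total variation distance between the beliefs of nearby types.

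Hardness results for auctions include those of Cai and Papadimitriou (2014) for simultaneous auctions. In discrete first-price auctions with correlated priors, deciding whether a pure equilibrium exists is NP-hard (Filos-Ratsikas et al., 2025), and finding an approximate mixed one is PPAD-complete (Chen et al., 2026). These games are finite, so exhaustive search solves them.

Undecidability is known for labeling problems on grids (Brandt et al., 2017; Gao et al., 2018). Those problems require their constraints to hold everywhere. An ex-ante ε-BNE lets a constant fraction of types behave arbitrarily, so we need an encoding of computation that tolerates such errors.

### 1.3 Overview of our Contribution

We first extend the verification bound to correlated priors, for any mechanism, given enclosures of the bidders' beliefs (Section 3). Our main result is the undecidability theorem described in the abstract (Section 4). Its proof has three parts.

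1. Both auctions can simulate circuits whose gates are indexed by the points of a cube (Section 5).
2. A certain recursion on the unit square has no approximate measurable solution (Section 6.1).
3. A system of Diophantine equations can be tested with a constant number of queries and a constant error tolerance (Section 6.2).

A circuit that activates the recursion whenever the test fails completes the proof (Section 7). Finally, we show that the ex-ante obstruction disappears when valuations in these auctions are one-dimensional (Section 8).

## 2. Preliminaries

### 2.1 Formal Model

Bidder $i$ observes only his valuation $v_i$, which lies in a bounded set, and submits an XOR bid $b_i$. Atomic bids are arbitrary nonnegative reals. His utility $u_i$ is the value of the bundle he wins minus a nonnegative payment. Valuations are drawn from a common prior. Strategies are measurable and may be mixed.

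Given a profile $s$, let $\bar u_i(v_i,b_i)$ be the expected utility conditional on $v_i$. The *utility loss* is
$$l_i(v_i)=\sup_{b_i}\bar u_i(v_i,b_i)-\bar u_i(v_i,s_i(v_i)).$$

**Definition 1.** A profile is an *ε-BNE* if $l_i\le\varepsilon$ almost surely for every $i$. It is an *ex-ante ε-BNE* if $\mathbb E\,l_i\le\varepsilon$ for every $i$.

The first notion is that of Bosshard et al., up to the null sets on which conditional beliefs are undetermined. It implies the second.

A *cell* is a set defined by finitely many strict or weak rational linear inequalities. A function is *piecewise constant* if it is constant on the cells of a finite partition. A strategy is *finite* if it is piecewise constant and uses rational lotteries over finitely many rational bids.

**Definition 2.** A prior is *polyhedral* if it is a finite mixture, with rational weights, of uniform distributions on rational polytopes of any dimension.

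An example is the correlated LLG prior with uniform marginals, which mixes a square of local values with its diagonal (Ausubel & Baranov, 2020).

### 2.2 The Two Domains

In both domains, two strategic bidders each bid on the three nonempty subsets of a pair of goods. A bidder's *top bid* $\beta_i$ is the largest of his three atomic bids. A *package bid* offers zero for the single goods. The allocation maximizes the sum of the winning bids. Ties are broken uniformly or by a fixed order on allocations.

**The first-price domain.** Two bidders compete for the same two goods and pay their winning bids.

**The VCG-nearest domain.** There are four goods. Each of two local bidders bids on his own pair. A global bidder has value $g$ for all four goods and bids only on that bundle. Following Bosshard et al., we fix him at his dominant strategy of bidding $g$, so profiles describe only the local bidders.

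The local bidders win if $\beta_1+\beta_2>g$. Their VCG payments are then $(g-\beta_2)^+$ and $(g-\beta_1)^+$, and the minimum core revenue is $g$. VCG-nearest (Day & Cramton, 2012) splits the shortfall equally, so
$$p_i=\tfrac12\big(g+\min(\beta_i,g)-\min(\beta_{3-i},g)\big).\tag{1}$$

Replacing each pair of goods by one good gives the single-item first-price auction and LLG, respectively.

## 3. The Verification Phase

Consider any CA in which all strategies are finite. Bidder $i$ faces finitely many opposing bid profiles, so his belief about them is a point $\pi_i(v_i)$ of a simplex. For a valuation $v$, a belief $\pi$ and a lottery $\sigma$, define
$$\hat l_i(v,\pi,\sigma)=\sup_{b_i}\sum_{b_{-i}}\pi(b_{-i})\big[u_i(v,b_i,b_{-i})-u_i(v,\sigma,b_{-i})\big].$$
Evaluating this takes one pointwise best response.

**Theorem 1.** *Fix any mechanism, any prior and a finite profile $s$. For each bidder, take finitely many triples $(C,\Pi,\sigma)$, where $C$ is a polytope of valuations and $\Pi$ is a polytope of beliefs. Suppose almost every $v_i$ satisfies $v_i\in C$, $\pi_i(v_i)\in\Pi$ and $s_i(v_i)=\sigma$ for some triple. Then $s$ is an ε-BNE for*
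$$\varepsilon=\max_i\ \max_{(C,\Pi,\sigma)}\ \max_{w\in\mathrm{Vert}(C),\ \pi\in\mathrm{Vert}(\Pi)}\hat l_i(w,\pi,\sigma).$$
*Suitable triples bring this bound arbitrarily close to the smallest valid ε.*

*Proof.* The sum is affine in $v$ for fixed $\pi$, and affine in $\pi$ for fixed $v$. Hence $\hat l_i$ is convex in each of these arguments. Maximizing over one and then the other gives the bound.

The function $\hat l_i$ is Lipschitz in $v$, uniformly in $\pi$. In $\pi$ it is finite, convex and lower semicontinuous on a simplex, hence continuous (Rockafellar, 1970, Theorem 10.2). It is therefore uniformly continuous. Triples of small diameter, each covering valuations of positive probability, give the second claim. ∎

The enclosures $\Pi$ do not depend on the mechanism. In correlated LLG, the independent global bidder can be treated as part of the mechanism. Beliefs are then constant on each interval of a grid shared by the local bidders, so $\Pi$ is a single point.

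**Proposition 1.** *In the four auctions of Section 2.2, given a polyhedral prior, a finite profile and a rational ε, one can decide whether the profile is an ε-BNE. One can also compute its ex-ante losses to any precision.*

*Proof.* Group the components of the prior by the affine hull of their projection to bidder $i$'s valuations. Different groups have mutually singular marginals. Within a group, the marginal density and the density-weighted expected utility are integrals of piecewise affine functions over slices of polytopes. Integrating one variable at a time shows that both are computable piecewise polynomials in $(v_i,b_i)$.

Thus $l_i$ is a bounded semialgebraic function with a computable description. Quantifier elimination decides whether $\{l_i>\varepsilon\}$ has relative interior where the density is positive. Inner and outer grid approximations of the level sets approximate $\mathbb E\,l_i$. ∎

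## 4. The Search Phase

**Theorem 2.** *In the first-price domain and in the VCG-nearest domain, there are a rational constant $\varepsilon_0>0$ and an algorithm that maps each Turing machine to a polyhedral prior, with values in $[0,10]$, such that:*

1. *if the machine halts, there is a pure finite ε-BNE for every $\varepsilon>0$;*
2. *if it does not halt, there is no ex-ante $\varepsilon_0$-BNE, even in mixed strategies.*

The proof passes through a continuum version of threshold games (Papadimitriou & Peng, 2021; see also Deligkas et al., 2022).

**Definition 3.** A *circuit* has finitely many nodes. Node $p$ has a cube $X_p=[0,1)^{d_p}$ with $1\le d_p\le3$, a piecewise constant rational threshold $\theta_p:X_p\to[-1,2]$, and two input wires. A wire from $q$ to $p$ assigns to $x\in X_p$ a point of $X_q$ in one of two ways:

- as $Mx \bmod 1$, for an integer matrix $M$ of full row rank;
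- as an independent uniform point.

Cycles are allowed. Both kinds of wire send the uniform distribution to the uniform distribution. Given measurable functions $z_p:X_p\to[0,1]$, the *input* $I_p(x)$ is the expected value of $z$ at the other end of a uniformly chosen input wire.

**Definition 4.** The family $z$ is a *γ-solution* if, for each $p$ and all $x$ outside a set of measure at most γ,
$$I_p(x)\ge\theta_p(x)+\gamma\ \Rightarrow\ z_p(x)\le\gamma,\qquad I_p(x)\le\theta_p(x)-\gamma\ \Rightarrow\ z_p(x)\ge1-\gamma .$$
It is *γ-strict* if it is piecewise constant, $|I_p-\theta_p|\ge\gamma$ everywhere, and $z_p=\mathbf 1[I_p<\theta_p]$.

**Lemma 1.** *For every $N$ and $0<\gamma\le1/20$ there is $\varepsilon_0>0$ with the following property in both domains. From a circuit with $N$ nodes one can compute a polyhedral prior, with values in $[0,10]$, such that:*

*(a) an ex-ante $\varepsilon_0$-BNE yields a γ-solution;*

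*(b) a γ-strict solution yields a pure finite ε-BNE for every $\varepsilon>0$.*

## 5. From Circuits to Auctions

This section proves Lemma 1. We choose $\kappa,\eta,\delta,\varepsilon_0$ in this order. Each is the reciprocal of an integer and is sufficiently small given $N$, γ and the earlier choices. The notation $O(\cdot)$ hides factors depending only on $N$. Let $L_p$ be half the number of wires leaving $p$.

A *class* is a cube embedded in a bidder's value space by an injective rational affine map. Different classes have disjoint closures, and we identify a type with its point in the cube.

The prior is a normalized sum of weighted *meetings*. Each meeting draws the participating types jointly and has a piecewise constant weight. All meetings below are polyhedral. A type's belief mixes his meetings in proportion to their weights. His *scaled utility* is his expected utility times his total weight.

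The total weight of the prior will be $O(1/\delta)$, and each type's weight will be at least $1/6$. In an ex-ante $\varepsilon_0$-BNE, the mean loss within every class is therefore $O(\varepsilon_0/\delta)$.

### 5.1 First-Price

A class of *nominal value* $a$ values each single good in $(0,\delta]$ and the package in $[a-\delta,a]$. Let $\beta'$ be the opposing top bid. A bidder can win the package only with a top bid $\beta\ge\beta'$, and he then pays β. Hence
$$u\le(a-\beta)^+\mathbf 1[\beta\ge\beta']+\delta\quad\text{for every bid},\tag{2}$$
$$u\ge(a-\beta)\mathbf 1[\beta>\beta']-\delta\quad\text{for a package bid }\beta\le a.\tag{3}$$

**The prior.** For each $a\in\{1,\dots,8\}$, each bidder has a one-dimensional *anchor* class of nominal value $a$. For each node $p$ there are four *gate* classes $(p,k)$, with cube $X_p$, nominal value 10, and the following parameters.

| $k$ | bidder | $a_k^-$ | $a_k^+$ | $\tau$ |
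|---|---|---|---|---|
| 1 | 2 | 4 | 7 | $3\kappa(1-\theta_p(x))$ |
| 2 | 1 | 1 | 5 | $-5\kappa^2/2$ |
| 3 | 2 | 2 | 6 | $0$ |
| 4 | 1 | 3 | 8 | $3\kappa^4/2-2\kappa L_p$ |

The meetings are as follows, with $x$ uniform in $X_p$.

- Independent uniform types from the two anchor classes of value $a$ meet with weight $1/\delta$.
- Type $(p,k,x)$ meets an independent uniform opposing anchor of value $a_k^-$ with weight $\frac1{10-a_k^-}$. He meets one of value $a_k^+$ with weight $\frac{1+\tau}{10-a_k^+}-\frac1{10-a_k^-}$.
- Type $(p,1,x)$ meets $(q,4,x')$ with weight κ, where $(q,x')$ is drawn through a random input wire of $p$.
- For $k=2,3,4$, type $(p,k,x)$ meets $(p,k-1,x)$ with weight $\kappa^k$.

A gate type has total weight in $[1/6,1]$. Chen et al. (2026) also combine a one-way link with separated weights, in a discrete auction with many bidders.

*Proof of (a).* **Step 1: anchors bid their values.** Let $B_1,B_2$ be the independent top bids of the two anchors of value $a$. Put
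$$w_i=\sup_{0\le b\le a}(a-b)\Pr[B_{3-i}<b].$$
An anchor meets his counterpart with probability $1-O(\delta)$ and earns at most 10 elsewhere. By (3), his equilibrium utility in that meeting is at least $w_i-O(\delta)$ on average. The two utilities sum to at most $a-B$, where $B=\max(B_1,B_2)$. Moreover,
$$\mathbb E(a-B)^+\le\int_0^a\min\{1,w_1w_2/t^2\}\,dt=2\sqrt{w_1w_2}-w_1w_2/a.$$
Combining these facts gives
$$(\sqrt{w_1}-\sqrt{w_2})^2+w_1w_2/a+\mathbb E(B-a)^+=O(\delta).$$
Thus $w_i=O(\sqrt\delta)$, and $\Pr[|B_i-a|>\eta]=O(\sqrt\delta/\eta)\le\eta$.

**Step 2: gates choose between two windows.** The *windows* of a gate type are $[a-\eta,a+\frac14)$ for $a=a_k^\pm$. By (3), the package bid $a_k^-+2\eta$ has scaled utility at least $1-O(\eta)$. By (2), a top bid outside the windows has scaled utility at most

- $O(\kappa)$ below the low window,
- $1-\frac1{36}+O(\kappa)$ between the windows,
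- $1-\frac1{20}+O(\kappa)$ above the high window.

So a gate type with loss $l$ leaves his windows with probability at most $40l$.

Call a gate type *good* if his loss is at most η and he faces a gate type bidding outside its windows with probability at most η. Both quantities have mean $O(\varepsilon_0/\delta)$ within each class. By Markov's inequality, all four types $(p,k,x)$ are good outside a set of $x$ of measure at most γ.

**Step 3: gates compute.** Let $y_k$ be the probability that $(p,k,x)$ bids in his high window, and set $z_p(x)=y_4$. For a good type, (2) and (3) determine the best scaled utility in each window up to $O(\eta)$. It is the utility obtained when all bids sit at their integer levels and anchors lose ties. The package bid $a_k^\pm+2\eta$ attains it up to $O(\eta)$. Here we use that the eight levels in the table are distinct.

Let $\Delta_k$ be the advantage of the high level over the low level in this idealization. The anchor meetings contribute τ. Per unit of weight, an opposing gate contributes $-(a_k^+-a_k^-)$ if it bids below $a_k^-$, contributes $10-a_k^+$ if it bids between the levels, and contributes 0 otherwise. Hence
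$$\begin{aligned}
\Delta_1&=3\kappa\,(I_p(x)-\theta_p(x))+O(\kappa^2), &\Delta_2&=5\kappa^2(\tfrac12-y_1)+O(\kappa^3),\\
\Delta_3&=8\kappa^3(y_2-\tfrac12)+O(\kappa^4), &\Delta_4&=7\kappa^4(y_3-\tfrac12).
\end{aligned}$$
In the last equation, the outgoing wires contribute exactly $2\kappa L_p$, because both 4 and 7 lie between 3 and 8. This term is cancelled by τ.

If $|\Delta_k|\ge\kappa^5$, a good type chooses the better window with probability $1-O(\eta/\kappa^5)\ge1-\kappa$. So $I_p\ge\theta_p+\gamma$ gives $y_1\ge1-\kappa$, and then $y_2,y_3,y_4\le\kappa$ in turn. The case $I_p\le\theta_p-\gamma$ is symmetric. Thus $z$ is a γ-solution. ∎

*Proof of (b).* Let $z$ be γ-strict. If $z_p(x)=1$, assign the low window to $(p,1,x)$ and the high window to the other three types. If $z_p(x)=0$, do the opposite.

Fix a small ρ dividing η. Partition the classes into cells on which the valuation varies by at most ρ and $\theta_p,z_p,I_p$ are constant, and ignore null cells. Consider the finite game whose players are these cells. Each chooses a package bid in $\rho\mathbb Z\cap[0,10]$, with gate cells confined to their assigned windows. Its payoff is the mean utility of its types.

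Take a mixed Nash equilibrium. Cut each cell into rational subcells, one for each bid in its support, whose proportions match the probabilities up to total error ρ. Between two gate types, the winner depends only on the assigned windows. In every other meeting, the two types are independent given their cells. So in the resulting pure profile, each type is within $O(\rho)$ of his best permitted bid.

Against package bids, a bidder who wins anything pays the whole revenue. With package value $v$, a top bid β therefore earns at most $(v-\beta)^+\Pr[\beta\ge\beta']$. Up to ρ, this is matched by zero or by the next grid bid above β. Thus anchors have loss $O(\rho)$, and Step 1 applies when ρ is small.

No gate type leaves its windows. The utility estimates of Steps 2 and 3 then show that each bid outside the assigned window is worse than the permitted bid $a_k^\pm+2\eta$. Hence gate types also have loss $O(\rho)$. The prior does not depend on ρ, so we may let $\rho\to0$. ∎

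### 5.2 VCG-Nearest

**The prior.** Each local bidder has a *zero* type, who values everything at 0, and a *rich* type, who values each of his bundles at 10.

For each node $p$, local bidder $i$ has a gate class $(p,i)$ with cube $X_p$. Its three bundle values lie within δ of $\nu_i$, with the package worth the most. Here $\nu_1=\frac52$ and $\nu_2=\frac72$. Put $\tau_1=\kappa(\theta_p(x)-\frac92)$ and $\tau_2=-\kappa(3+5L_p)$. The meetings are:

| local types | global value and weight |
|---|---|
| rich and zero, in either order | $g=\eta$ and $g=4$, each with weight $1/\delta$ |
| $(p,i,x)$ and rich | $g=3$ with weight $1$ |
| $(p,i,x)$ and zero | $g=2$ with weight $(1+\tau_i)/(\nu_i-2)$ |
| $(p,1,x)$ and $(q,2,x')$, drawn through a random input wire | $g=3$ with weight $3\kappa$; $g=1$ with weight $2\kappa$ |
| $(p,1,x)$ and $(p,2,x)$ | $g=3$ with weight $2\kappa$; $g=1$ with weight $\kappa$ |

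*Proof of (a).* A zero type whose top bid exceeds η pays at least $\eta/2$ when $g=\eta$, whereas bidding zero costs nothing. So he exceeds η with probability at most η. Given this, a rich type whose top bid is below 3 almost always loses when $g=4$, and bidding 5 would gain him at least 1. So he bids below 3 with probability at most η.

Round a gate type's top bid β to $r=0$ if $\beta<2-\eta$, and to $r=2$ otherwise. Let $d=\min(1,|\beta-r|)$. Let $c$ be the sum, over his meetings with gate types, of the weight times the opponent's expected $d$.

Let $\phi(r)$ be his idealized scaled utility from bidding just above $r$. In this idealization his value is $\nu_i$, the zero and rich types bid 0 and 5, and opposing gate bids are rounded. We claim that every bid has scaled utility at most
$$\phi(r)-d/4+O(\eta+c).\tag{4}$$
By (1), the meeting with the rich type yields at most $\nu_i-\frac12\min(\beta,3)+O(\eta)$. This is at least $d/2-O(\eta)$ below its idealized value. The meeting with the zero type yields at most $(1+\tau_i)\mathbf 1[r=2]+O(\eta)$.

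In a meeting with another gate type, rounding preserves the winning side when both distances $d,d'$ are at most $\frac14$, because $g$ is odd. Payments are Lipschitz and utilities are bounded. So in all cases such a meeting exceeds its idealized value by $O(d+d'+\delta)$ per unit of weight. These meetings have total weight $O(\kappa)$, which proves (4). The same estimates show that a package bid in $(r,r+\eta]$ earns at least $\phi(r)-O(\eta+c)$.

Put $\Delta=\phi(2)-\phi(0)$. A type with loss $l$ therefore satisfies
$$\tfrac14\mathbb E d+|\Delta|\Pr[\text{his bid rounds to the worse level}]\le O(l+\eta+c).\tag{5}$$
Let $D$ be the integral of $\mathbb E d$ over all gate classes. The integral of $c$ is $O(\kappa)D$. Thus (5) gives $D\le O(\eta)+O(\kappa)D$, so $D=O(\eta)$. The right side of (5) is then at most $\sqrt\eta$ outside a set of measure $O(\sqrt\eta)$.

It remains to compute Δ. The meetings with the zero and rich types contribute $\tau_i$. Suppose an opposing gate bid rounds to 2 with probability $y$. Per unit of weight, it contributes $y(\nu_i-\frac32)$ when $g=3$, and $\nu_i-1-y(\nu_i-\frac12)$ when $g=1$.

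Let $y_1$ and $z_p(x)$ be the probabilities that the bids of $(p,1,x)$ and $(p,2,x)$ round to 2. Summing over the table gives
$$\Delta_1=\tau_1+\kappa(3-I_p)+\tfrac32\kappa=\kappa(\theta_p-I_p),$$
$$\Delta_2=\tau_2+5\kappa L_p+\kappa(\tfrac52+y_1)=\kappa(y_1-\tfrac12).$$
For small η, applying (5) to the two types in turn shows that $z$ is a γ-solution. ∎

*Proof of (b).* Use package bids: 0 for zero types, 5 for rich types, and $r+\rho$ for $(p,i,x)$, where $r=2z_p(x)$ and $0<\rho\le\eta$.

The zero type has no loss. Neither has the rich type: any top bid of at least 4 does no better, and a lower one forfeits the meeting with $g=4$ while saving $O(\eta)$.

For a gate type, $|\Delta|\ge\kappa\gamma$ in favor of $r$. By (4), bids with the other rounding, or with $d\ge\frac14$, are worse than the prescribed bid. Top bids in $[2-\eta,2)$ are also worse, since they lose the meeting with the zero type. A top bid in $[r,r+\frac14)$ wins no additional meeting and saves at most ρ. So the profile is a ρ-BNE. ∎

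## 6. Two Building Blocks

### 6.1 A Recursion without Approximate Solutions

Hellman (2014) and Simon and Tomkowicz (2018) obtain nonexistence by forcing nearly pure behavior and then imposing parity constraints. We follow that plan. Our recursion would be simple to analyze if a point could be split into two independent copies of itself, but affine maps in finite dimension cannot do this.

The next lemma provides a substitute that holds at every scale. Its idea comes from compensated compactness (Murat, 1978): oscillations in transverse directions cannot cancel.

Identify $[0,1)^2$ with the torus. Let $E_Q$ average a function over each square of the grid of side $1/Q$.

**Lemma 2.** *There are nonsingular integer $2\times2$ matrices $A_1,B_1,\dots,A_J,B_J$ with the following property. For every integer $Q\ge1$ and all measurable $\Phi,\Psi$ bounded by 2 in absolute value, if $E_Q\Phi=0$ or $E_Q\Psi=0$, then*
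$$\frac1J\sum_j\big\|E_Q[(\Phi\circ A_j)(\Psi\circ B_j)]\big\|_1\le\frac1{16}.$$

*Proof.* Take large integers $J,\Lambda$ and put $M=(2J+1)\Lambda^2+2$. Implied constants in this proof are absolute. Define the matrices by their action on Fourier frequencies $k\in\mathbb Z^2$:
$$A_j^{\mathsf T}k=(M(k_1-jk_2),\,k_2),\qquad B_j^{\mathsf T}k=(k_2,\,M(k_1-jk_2)).$$
Call $k$ *bad for $j$* if $|k_1-jk_2|<|k_2|/2$. Each $k$ is bad for at most one $j$. By Parseval's identity, the bad parts of Φ and Ψ have $L^2$ norm $O(J^{-1/2})$ on average over $j$.

If $k$ is not bad and $\ell=|k_1-jk_2|$, then $|k_2|\le2\ell$ and $\|k\|_\infty\le(2J+1)\ell$. For two such frequencies $k,k'$, it follows that
$$\|A_j^{\mathsf T}k+B_j^{\mathsf T}k'\|_\infty\ge(M-2)\max(\ell,\ell')\ge\Lambda^2\max(\|k\|_\infty,\|k'\|_\infty).\tag{6}$$

Assume $E_Q\Phi=0$; the other case is symmetric. Let $\Phi_0$ be the part of Φ with $\|k\|_\infty\le Q/\Lambda$. The Poincaré inequality on each grid square gives
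$$\|\Phi_0\|_2^2=\langle\Phi,\Phi_0-E_Q\Phi_0\rangle\le O(1/Q)\|\nabla\Phi_0\|_2\le O(1/\Lambda)\|\Phi_0\|_2.$$
So $\|\Phi_0\|_2=O(1/\Lambda)$.

Let $G_j=(\Phi\circ A_j)(\Psi\circ B_j)$. Delete the bad frequencies from Φ and Ψ, and the low frequencies from Φ. The matrices preserve measure. By Cauchy–Schwarz, the deletion changes $G_j$ by $O(J^{-1/2}+\Lambda^{-1})$ in $L^1$, on average over $j$. By (6), the remaining product has no frequency of sup norm at most $\Lambda Q$.

Let $K$ be the product Fejér kernel of order $\Lambda Q$. It is a probability density, and convolution with it annihilates the remaining product. Hence the average of $\|K*G_j\|_1$ is $O(J^{-1/2}+\Lambda^{-1})$.

Finally, $K$ has mass $O(1/(\Lambda Qs))$ outside $[-s,s]^2$. A shift within $[-s,s]^2$ changes the average of $G_j$ over a grid square by $O(Qs)$. Taking $s=1/(Q\sqrt\Lambda)$ gives
$$\|E_Q(G_j-K*G_j)\|_\infty=O(\Lambda^{-1/2}).$$
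The quantity in the lemma is therefore $O(J^{-1/2}+\Lambda^{-1/2})$, uniformly in $Q$. ∎

Put $R=8J$. Divide $[0,1)^2$ into $R^2$ equal squares. Label them with triples
$$(\sigma,j,t)\in\{\pm1\}\times\{1,\dots,J\}\times\{\tfrac15,\tfrac25,\tfrac35,\tfrac45\},$$
using each label equally often. For uniform $x$, the label of its square and the point $y=Rx\bmod1$ are independent and uniform. The entry $t$ will be used in Section 7.

**Lemma 3.** *No measurable $F:[0,1)^2\to\{\pm1\}$ satisfies*
$$F(x)=\sigma\,F(A_jy)\,F(B_jy)\tag{7}$$
*outside a set of measure at most $1/32$.*

*Proof.* Suppose $F$ does, and let $G$ be the right side of (7). Then $\|F-G\|_1\le\frac1{16}$. Put $c_n=\|E_{R^n}F\|_1$. The sign σ makes the mean of $G$ zero, so $c_0\le\frac1{16}$.

Fix $n$, and write $U=E_{R^n}F$ and $W=F-U$. Then
$$(F\circ A_j)(F\circ B_j)=(U\circ A_j)(U\circ B_j)+(W\circ A_j)(F\circ B_j)+(U\circ A_j)(W\circ B_j).$$
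Apply Lemma 2 with $Q=R^n$ to the last two terms. This gives
$$\|E_{R^{n+1}}G\|_1\le\frac1J\sum_j\int(|U|\circ A_j)(|U|\circ B_j)+\frac2{16}.$$
Apply it again with $Q=1$, $\Phi=|U|-c_n$ and $\Psi=|U|$. The remaining average is then at most $c_n^2+\frac1{16}$. Hence $c_{n+1}\le c_n^2+\frac14$, and by induction $c_n\le\frac12$ for all $n$. But martingale convergence gives $c_n\to\|F\|_1=1$. ∎

### 6.2 A Test for Diophantine Equations

Every recursively enumerable set has the form $\{n:\exists k\in\mathbb Z^r,\ f(n,k)=0\}$ for an integer polynomial $f$ (Matiyasevich, 1970). Apply this to the halting set and introduce auxiliary unknowns. We obtain one fixed system $S_n$, with equations of the forms
$$k_a+k_b=k_c,\qquad k_ak_b=k_c,\qquad k_a=1,\qquad k_a=n,$$
that has an integer solution exactly when machine $n$ halts.

We encode an integer $k$ by the function $x\mapsto kx\bmod1$. The encoding is checked by the linearity test of Blum, Luby and Rubinfeld (1993), with the Fourier analysis of Bellare et al. (1996). Checking quadratic equations on linear encodings follows Arora et al. (1998). Our integers are unbounded, and we test their products through the carries of addition modulo 1.

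Write $\oplus$ for addition modulo 1 on $[0,1)$, and $\|t\|$ for the distance from $t$ to $\mathbb Z$. For a real function φ, put
$$\partial\varphi(x,x')=\varphi(x\oplus x')-\varphi(x)-\varphi(x').$$
The *carry* is $\chi=x+x'-(x\oplus x')\in\{0,1\}$.

A *table* is a measurable function with values in $\{0,\frac1P,\dots,\frac{P-1}P\}$, where $P\ge8$ is a power of two. We use a table $f_a(x)$ for each unknown and a table $h(x,y)$ for each product equation. Let $\chi_a(x,x')$ be the integer nearest to $-\partial f_a(x,x')$, rounding ties down.

A point $(x,x',y)\in[0,1)^3$ *passes* if each of the following is within $5/P$ of an integer.

1. $\partial f_a(x,x')$, for every unknown.
2. $f_a(x)+f_b(x)-f_c(x)$, for every sum equation.
3. $f_a(x)-\lfloor Pn'x\rfloor/P$, for every equation $k_a=n'$ with $n'\in\{1,n\}$.
4. $h(y,x\oplus x')-h(y,x)-h(y,x')$, for every product equation.
5. $h(x\oplus x',y)-h(x,y)-h(x',y)-\chi_af_b(y)+\chi f_c(y)$, for every equation $k_ak_b=k_c$.

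**Lemma 4.** *There are constants $P$ and $\omega>0$, independent of $n$, with two properties. If $S_n$ is solvable, some piecewise constant tables pass everywhere. If some tables pass outside a set of measure at most ω, then $S_n$ is solvable.*

*Proof.* Given a solution, take $f_a(x)=k_ax$ and $h(x,y)=k_b\lfloor k_ax\rfloor y$. Reduce both modulo 1 and round down to multiples of $1/P$. These tables are piecewise constant. With $r(x)=\lfloor k_ax\rfloor$, we have $\chi_a=k_a\chi+\partial r$. All five expressions are therefore integers up to at most five rounding errors.

For the converse, take ω small and rational, and $P\ge1/\omega$. Each tested expression then has expected distance $O(\omega)$ from $\mathbb Z$. All implied constants below are absolute.

We use two facts. First, $\mathbb E\|kx\|=\frac14$ for every integer $k\ne0$. Second, every measurable φ admits an integer $k$ with
$$\mathbb E\|\varphi(x)-kx\|\le(\mathbb E\|\partial\varphi\|)^{1/2}.\tag{8}$$
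To see this, let $F=e^{2\pi i\varphi}$. Then
$$\mathbb E\cos(2\pi\partial\varphi)=\sum_k|\hat F(k)|^2\operatorname{Re}\hat F(k),\qquad \sum_k|\hat F(k)|^2=1.$$
So some $k$ satisfies $\mathbb E\cos(2\pi(\varphi-kx))\ge\mathbb E\cos(2\pi\partial\varphi)$. Now use $8\|t\|^2\le1-\cos2\pi t\le2\pi\|t\|$.

By test 1 and (8), there are integers $k_a$ with $\mathbb E\|f_a(x)-k_ax\|=O(\sqrt\omega)$. By tests 2 and 3 and the first fact, they satisfy all the linear equations.

Consider a product equation. Apply (8) to $h(x,\cdot)$ for each $x$. By test 4 and Jensen's inequality, there is a measurable integer function $m$ with
$$\mathbb E\|h(x,y)-m(x)y\|=O(\sqrt\omega).$$
Since $|\chi_a|\le2$, test 5 gives
$$\mathbb E\big\|(\partial m-k_b\chi_a+k_c\chi)\,y\big\|=O(\sqrt\omega).$$
The coefficient of $y$ is an integer depending only on $(x,x')$. It therefore vanishes with probability $1-O(\sqrt\omega)$.

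Let $r(x)$ be an integer nearest to $k_ax-f_a(x)$. By Markov's inequality, $\chi_a=k_a\chi+\partial r$ with probability $1-O(\sqrt\omega)$. Define
$$D=k_ak_b-k_c,\qquad \psi(x)=m(x)-k_br(x)+Dx.$$
Then $\partial\psi=0$ holds exactly, as an equation between real numbers, with probability $1-O(\sqrt\omega)$.

Apply (8) to $t\psi$ for each real $t$. For small ω, this gives an integer $k(t)$ with
$$\mathbb E\|t\psi(x)-k(t)x\|\le\tfrac1{10}.$$
For fixed $k$, this expectation is continuous in $t$. Distinct integer multiples of $x$ are at expected distance $\frac14$, so $k(t)$ is locally constant. Hence $k(t)=k(0)=0$, and $\mathbb E\|t\psi\|\le\frac1{10}$ for every $t$.

Suppose $D\ne0$. Then $\psi\ne0$ almost everywhere, since $\psi(x)=0$ forces $Dx\in\mathbb Z$. So the average of $\mathbb E\|t\psi\|$ over $t\in[0,T]$ tends to $\frac14$ as $T\to\infty$. This is a contradiction, and therefore $k_ak_b=k_c$. ∎

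## 7. Putting it all Together

*Proof of Theorem 2.* We build a circuit whose number of nodes $N$ does not depend on $n$. We then choose γ small in terms of $N$ and ω.

**Logic gates.** Call a value a *clean 0* if it is at most γ, and a *clean 1* if it is at least $1-\gamma$. Wherever the conditions of Definition 4 hold, nodes behave as follows.

- Threshold $\frac34$ computes NAND on clean inputs. A single clean 0 forces a clean 1, whatever the other input is.
- Thresholds $-1$ and $2$ produce any prescribed piecewise constant bit.
- A *comparator* has two equal wires and threshold $t$. It cleanly reports whether its input is below $t$, unless the input is within γ of $t$.

We build NOT, AND and OR from NAND in the usual way. A clean 0 then determines an AND, and a clean 1 determines an OR.

**The test.** Store each bit of each table in one of two nodes that negate each other. Any piecewise constant bit is strict for such a pair. From an arbitrary $z$, read off tables by rounding at $\frac12$.

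On $[0,1)^3$, write "this point fails" as a disjunction of conjunctions. Its variables are the queried table bits and prescribed bits describing χ and the constants in test 3. Only the prescribed bits depend on $n$. Every query is a wire allowed by Definition 3.

Represent a positive literal by the comparison $z>\frac14$, and a negative literal by $z<\frac34$. A literal that is true after rounding gives a clean 1. So the output node is a clean 1 wherever the rounded tables fail, outside a set of measure at most $N\gamma$.

**The alarm.** A comparator on $[0,1)^2$ reads the mean of that output through uniform wires, with threshold $\omega/2$. Its negation is the *alarm*.

**The recursion.** The last node $H$ also lives on $[0,1)^2$. For each label $(\sigma,j,t)$, compute the exclusive or of the three bits
$$[\sigma=-1],\qquad[z_H(RA_jx)>t],\qquad[z_H(RB_jx)>t].$$
Take its AND with the prescribed bit saying that $x$ has this label, and then take the OR over all labels. Node $H$ is the AND of this result and the alarm.

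**If the machine halts,** store the tables from Lemma 4. No point fails, so the alarm is 0. Setting $z_H=0$ and evaluating the other gates gives a γ-strict solution. Lemma 1(b) gives the first claim.

**If the machine does not halt,** suppose $z$ is a γ-solution. By Lemma 4, the rounded tables fail on measure greater than ω. The mean output of the test is therefore at least
$$(\omega-N\gamma)(1-\gamma)\ge\omega/2+\gamma.$$
Outside a subset of the square of measure at most $N\gamma$, the alarm is thus a clean 1 and all gates on the square behave as described.

Let μ be the measure of the set where $z_H$ is not clean. Outside the exceptional set, $z_H(x)$ is clean unless one of the two selected comparators has its input within γ of $t$. A clean input is never that close. Any other input is that close to at most one of the four thresholds. Since $t$ is independent of $(j,y)$, and $A_jy$ and $B_jy$ are uniform,
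$$\mu\le N\gamma+2\cdot\mu/4.$$
So $\mu\le2N\gamma$.

Set $F=-1$ where $z_H>\frac12$, and $F=1$ elsewhere. Then (7) holds outside a set of measure at most $N\gamma+2\mu\le5N\gamma\le\frac1{32}$. This contradicts Lemma 3. Hence there is no γ-solution, and Lemma 1(a) gives the second claim. The constant $\varepsilon_0$ depends only on $N$ and γ, so it does not depend on the machine. ∎

**Corollary 1.** *For polyhedral priors in either domain:*

1. *No algorithm approximates the infimum of attainable ε within $\varepsilon_0/3$. This holds for pure or mixed strategies and for both notions in Definition 1.*
2. *The existence of a pure finite $\varepsilon_0$-BNE is complete for the recursively enumerable sets.*
3. *Among priors that have such a profile, its shortest description is not bounded by any computable function of the prior's description length.*

*Proof.* In Theorem 2 the infimum is either 0 or at least $\varepsilon_0$, which gives the first claim. Finite profiles can be enumerated and checked by Proposition 1, which together with Theorem 2 gives the second. A computable length bound would make this enumeration a decision procedure, which gives the third. ∎

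## 8. Returning to One Dimension

The recursion of Section 6.1 needs two directions of oscillation. On a line, the affine maps form a solvable group, and the ex-ante obstruction disappears. The following proof combines the hyperfiniteness approach of Hellman and Levy (2023) with the fixed-point argument of Schmeidler (1973).

**Theorem 3.** *Consider the single-item first-price auction with two bidders, or LLG with VCG-nearest payments and a truthful global bidder. For every polyhedral prior and rational $\varepsilon>0$, a finite mixed ex-ante ε-BNE exists and can be computed.*

*Proof.* Fix a small rational $\rho>0$. In both auctions, replacing $b$ by the first multiple of ρ above $\min(b,v_i)$ costs at most ρ. This holds because a winner's payment is nondecreasing and 1-Lipschitz in his bid, and lies between his critical bid and his actual bid. We may therefore restrict bids to a finite grid.

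In LLG, average utilities over $g$ given $(v_1,v_2)$. In either auction we now have two players with finitely many actions and bounded Borel payoffs $u_i(v_1,v_2,b_1,b_2)$.

Let $\mu_1,\mu_2$ be the marginals. Write the law of $(v_1,v_2)$ as $P_0+P_1$. Here $P_1$ collects the components that project onto segments parallel to neither axis. The other components project onto points, axis-parallel segments or polygons. So $P_0$ has a density $f$ with respect to $\mu_1\times\mu_2$.

We make two changes. Each alters the ex-ante loss of every profile by $O(\rho)$, with a constant depending on the largest value.

First, approximate the finitely many functions $f\,u_i(\cdot,\cdot,b_1,b_2)$ in $L^1(\mu_1\times\mu_2)$ by functions constant on products of cells. The $P_0$ part of each utility then depends on the profile only through a finite vector $m$, which lists the mass of each bid on each cell.

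Second, the segments of $P_1$ lie on the graphs of finitely many invertible affine maps. These generate a countable solvable group, which is amenable. The orbit relation of a nonsingular action of a countable amenable group is, outside a null set, an increasing union of Borel equivalence relations with finite classes (Connes, Feldman & Weiss, 1981). Apply this with Lebesgue measure on $\mathbb R$. Some relation $E$ in the union contains all but ρ of the mass of $P_1$. Delete the remaining mass.

Now group the types into finite *clusters*. Each atom of $\mu_i$ is a cluster by itself, since $P_1$ gives it no mass. The other types of both bidders are grouped by the $E$-class of their value. The clusters form a standard Borel space, whose induced measure is atomless apart from those singletons.

For fixed $m$, each cluster plays a finite game. Its payoffs are measurable in the cluster and continuous in $m$. Let $\Gamma(m)$ be the set of mass vectors obtained by measurably choosing a mixed Nash equilibrium in each cluster.

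The integral of a bounded measurable correspondence with nonempty compact values in Euclidean space is nonempty and compact. It is convex over an atomless space, and integration preserves upper semicontinuity in a parameter (Aumann, 1965). Each atom contributes a convex set of mixed best responses. So Kakutani's theorem gives $m\in\Gamma(m)$, which is an equilibrium of the modified game.

This profile has ex-ante loss $O(\rho)$ in the auction. In the grid game, the loss is continuous under $L^1(\mu_i)$ changes of the strategies. So some finite profile also has loss $O(\rho)$, which is below $\varepsilon/2$ for small ρ. Enumerating finite profiles and applying Proposition 1 therefore finds an ex-ante ε-BNE. ∎

## 9. Conclusion

Under polyhedral priors, the two phases of equilibrium computation behave very differently. In both of our domains, every finite candidate can be verified, so exhaustive search finds a finite ε-BNE whenever one exists. However, no algorithm can determine when to give up. Allowing mixed strategies or averaging the loss over valuations does not help. For the single-minded versions of the same auctions, these two relaxations together make the problem solvable.

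Our hard priors are artificial. They have no joint density, and small differences between valuations carry most of the information. The constant $\varepsilon_0$ is very small, and we have not estimated it. The undecidability result therefore says nothing about independent values or priors with densities.

Two questions remain open here. Our Diophantine test uses three-dimensional valuations, while Theorem 3 covers one dimension, so the case of two bundles per bidder is unresolved. We also do not know whether Theorem 3 extends to any number of single-minded strategic bidders.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45.

Aumann, R. (1965). Integrals of set-valued functions. *Journal of Mathematical Analysis and Applications*, 12.

Ausubel, L., & Baranov, O. (2020). Core-selecting auctions with incomplete information. *International Journal of Game Theory*, 49.

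Bellare, M., Coppersmith, D., Håstad, J., Kiwi, M., & Sudan, M. (1996). Linearity testing in characteristic two. *IEEE Transactions on Information Theory*, 42.

Blum, M., Luby, M., & Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47.

Bosshard, V., Bünz, B., Lubin, B., & Seuken, S. (2020). Computing Bayes-Nash equilibria in combinatorial auctions with verification. *JAIR*, 69. arXiv:1812.01955.

Brandt, S., et al. (2017). LCL problems on grids. arXiv:1702.05456.

Cai, Y., & Papadimitriou, C. (2014). Simultaneous Bayesian auctions and computational complexity. *EC*.

Chen, M., Chen, X., Cui, H., Pires, W., & Stockwell, J. (2026). On the complexity of mixed equilibria in first-price auctions with correlated priors. arXiv:2610.07858.

Connes, A., Feldman, J., & Weiss, B. (1981). An amenable equivalence relation is generated by a single transformation. *Ergodic Theory and Dynamical Systems*, 1.

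Day, R., & Cramton, P. (2012). Quadratic core-selecting payment rules for combinatorial auctions. *Operations Research*, 60.

Deligkas, A., Fearnley, J., Hollender, A., & Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. *FOCS*.

Filos-Ratsikas, A., Giannakopoulos, Y., Hollender, A., & Kokkalis, C. (2025). Equilibrium computation in first-price auctions with correlated priors. arXiv:2506.05322.

Gao, S., Jackson, S., Krohne, E., & Seward, B. (2018). Continuous combinatorics of abelian group actions. arXiv:1803.03872.

Hellman, Z. (2014). A game with no Bayesian approximate equilibria. *Journal of Economic Theory*, 153.

Hellman, Z., & Levy, Y. J. (2023). Equilibria existence in Bayesian games: Climbing the countable Borel equivalence relation hierarchy. *Mathematics of Operations Research*.

Matiyasevich, Y. (1970). Enumerable sets are Diophantine. *Soviet Mathematics Doklady*, 11.

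Milgrom, P., & Weber, R. (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10.

Murat, F. (1978). Compacité par compensation. *Annali della Scuola Normale Superiore di Pisa*, 5.

Papadimitriou, C., & Peng, B. (2021). Public goods games in directed networks. *EC*.

Pieroth, F., & Sandholm, T. (2024). Verifying approximate equilibrium in auctions. arXiv:2408.11445.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schmeidler, D. (1973). Equilibrium points of nonatomic games. *Journal of Statistical Physics*, 7.

Simon, R. S. (2003). Games of incomplete information, ergodic theory, and the measurability of equilibria. *Israel Journal of Mathematics*, 138.

Simon, R. S., & Tomkowicz, G. (2018). A Bayesian game without ε-equilibria. *Israel Journal of Mathematics*, 227. arXiv:1702.02090.

Simon, R. S., & Tomkowicz, G. (2022). A measure theoretic paradox from a continuous colouring rule. arXiv:2203.11158.
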